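# Adaptive Optimization in Multiclass G/G/1 Queues with Feedback and Unknown Ergodic Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single server attends $N$ nodes, and a function of the average delays is to be minimized over nonidling, nonpreemptive and nonanticipative policies. Bhattacharya, Georgiadis and Tsoucas solved this problem adaptively for Poisson arrivals, independent service times, Bernoulli feedback and a smooth separable convex cost, with known mean service times and routing probabilities. For each continuous quasi-convex cost we give one deterministic policy that uses no statistical parameter. It is almost surely optimal for every stable stationary ergodic input in which the busy period seen by a typical visit has finite mean. Arrivals, routes and service times may be dependent. In the earlier model the moment condition follows from finite second moments of the service times. Counterexamples show that the order of the moment cannot be lowered and that quasi-convexity cannot be dropped. No rate of convergence or bound on computation is obtained.

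**Keywords:** Stochastic Scheduling, Queues with Feedback, Adaptive Control, Ergodic Input, Achievable Region.

## 1 Introduction

One server is shared by the nodes $\mathcal N:=\{1,\dots,N\}$. Job $k$ arrives $\tau_k\ge0$ time units after job $k-1$. It carries an *itinerary* $\gamma_k$, which is a finite nonempty list of nodes to be visited, with a nonnegative service time for each visit. The system is empty at time 0, and job $k\ge1$ arrives at $t_k:=\tau_1+\dots+\tau_k$. Each node is served in order of arrival. Jobs that arrive at time $t$ join their queues, in order of index, before anything else happens at $t$.

A policy is *admissible* if it never idles while a job is present, never interrupts a service, and chooses the next node as a Borel function of what has been observed. The observations are the arrival times and entry nodes so far, the completed service times, and the moves that jobs have made. A policy may also use a random seed independent of the input, and it may be designed with full knowledge of the law of the input. The set of admissible policies is $\Pi$.

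Let $R_i^u(n)$ be the delay, including service, of the $n$th visit to node $i$ under $u\in\Pi$. Put $\bar R_i^u(n):=n^{-1}\sum_{k\le n}R_i^u(k)$.

**Quasi-convex minimization.** Let $\phi:\mathbf R_+^N\to\mathbf R$ be continuous, with convex sublevel sets.

**Problem (Q)** Minimize $\limsup_{n\to\infty}\phi(\bar R^u(n))$ over $u\in\Pi$, in the almost sure sense.

The main theorem of Bhattacharya, Georgiadis and Tsoucas [5] solves the following case, which they call Problem (S). The cost is a sum of smooth convex functions of one variable. Arrivals are Poisson, routing is Bernoulli, and service times are independent with finite second moments. Their policy applies Klimov's algorithm [10] to the gradient of $\phi$ at the measured delays. It needs the mean service times and the routing probabilities.

We construct a policy $\pi$ from $N$ and $\phi$ alone. Theorem 1 shows that it solves Problem (Q) for every stationary ergodic input that is stable and satisfies the first-moment condition (C.3) below. These inputs include all those of [5], as well as renewal arrivals with the same service and routing assumptions. Subject to (C.3), they also include batches, modulated or periodic traffic, and correlated routes and service times. When the past carries information about the future, $\pi$ does as well as any admissible policy that knows how to use it. Theorem 3 adds strictly feasible side constraints and other statistics of the delays. Theorem 4 shows that the policy of [5] can be off by an arbitrarily large factor in this setting, and that the hypotheses on the moment and on $\phi$ are needed.

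This generality has a price. The policy of [5] is simple and can be updated inside busy periods. Ours stores the past, simulates a growing number of alternative policies on it, and is updated only between blocks of busy periods. We prove that the optimum can be learned, but not that it can be learned quickly.

Exact results for nonlinear costs have relied on conservation laws, which make the set of achievable delays a polytope whose vertices are priority rules [3], [17], [19]. For Klimov's model with known parameters, Bertsimas, Paschalidis and Tsitsiklis [4] treat linear side constraints. Li and Neely [12] treat separable convex costs with delay constraints in the M/G/1 queue without feedback, under fourth moments and to within an adjustable error. Neely [14] allows nonsmooth, nonseparable utilities in renewal systems with bounded, blockwise i.i.d. tasks. Krishnasamy et al. [11] learn the $c\mu$ rule when service rates are unknown. The generalized $c\mu$ rule [22] allows general arrivals, but is optimal in the heavy traffic limit. We know of no published policy that is exactly optimal for the present queue, at a fixed load, under unknown dependent input.

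Our method comes instead from sequential decision theory. Algoet [1] identified the least average loss attainable against a stationary ergodic process and studied universal schemes; see also [21]. Uziel and El-Yaniv [20] added a constraint, for continuous convex losses on compact spaces. The proof of Lemma 3 adapts Algoet's martingale argument. Countable dense families of decision rules are a standard device in universal learning, as in [8]. Evaluating policies on recorded exogenous input appears in [18], and our steering step is Blackwell's [6].

Three further ingredients handle the queue. The lower bound is made uniform over many policies, so that the achievable region can be learned. A test of past reliability makes it safe to use a growing set of policies without randomization or mixing rates. Finally, the target is made to vary slowly, because the coordinates of $\bar R^u(n)$ refer to different times when the nodes have different throughputs.

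The policy is defined in §2. Its optimality is derived in §3 from a deterministic tracking result, which is proved in §4. The counterexamples are in §5, and three lemmas are proved in the appendices.

As to notation, $|\cdot|$ is the Euclidean norm and $d(x,F)$ is the distance from $x$ to a set $F$. Vectors are divided coordinatewise. The letter $C$ stands for finite constants, which may depend on the sample path.

## 2 A policy for quasi-convex minimization

### 2.1 Preliminaries

Let $s_k$ be the total service time of job $k$, let $v_{ki}$ be its number of visits to node $i$, and put $v_k:=\sum_iv_{ki}$. We assume:

**(C.1)** The sequence $\{(\tau_k,\gamma_k)\}_{k\in\mathbf Z}$ is stationary and ergodic, and $0<E[v_{0i}]<\infty$ for $i\in\mathcal N$.

**(C.2)** $E[s_0]<E[\tau_0]<\infty$.

Extend $t_k$ to all integers, with $t_0=0$. Following Loynes [13], set
$$U_k:=\sup_{j<k}\Big\{\sum_{l=j}^{k-1}s_l-(t_k-t_j)\Big\}.$$
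Job $k$ *opens a cycle* if $U_k<0$. In the stationary queue such a job ends an idle period of length $-U_k$. Appendix A shows that this has positive probability, so it happens infinitely often in both directions.

A *cycle* consists of the jobs from one opener up to, but not including, the next. It is described by the preceding idle period, the arrival times measured from the first arrival, and the itineraries. Let $\{\omega_n\}_{n\in\mathbf Z}$ be the successive cycles, with job 0 in $\omega_0$. Let $B_n$ be the total work in $\omega_n$, which is the length of its busy period. Let $K_{ni}$ be its number of visits to node $i$, and put $H_n:=B_n\sum_iK_{ni}$. The last assumption is:

**(C.3)** $E[v_0B_0]<\infty$.

Put $P^0:=P(\,\cdot\mid U_1<0)$. The actual system, which starts empty, has its own cycles $\omega_1',\omega_2',\dots$, with corresponding quantities $K_n'$ and $H_n'$. The next two lemmas are proved in Appendix A.

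**Lemma 1** *Assume (C.1) and (C.2).*

*(a) Under $P^0$ the sequence $\{\omega_n\}$ is stationary and ergodic, and $\kappa:=E^0[K_1]$ has positive finite coordinates. Condition (C.3) is equivalent to $E^0[H_1]<\infty$.*

*(b) A property of $\{\omega_n\}$ that holds $P^0$-a.s. also holds $P$-a.s.*

*(c) The cycles $\omega_n'$ do not depend on the policy. There is a random integer $r\ge0$ such that $\omega'_{n+r}=\omega_n$ for all $n\ge2$. If $J$ is the number of jobs $k\ge1$ in $\omega_0$, then $r$ and $\omega_1',\dots,\omega'_{r+1}$ are Borel functions of $(J,\omega_0,\omega_1)$.*

**Lemma 2** *Assume (C.1) and (C.2). If $\{\tau_k\}$ and $\{\gamma_k\}$ are independent i.i.d. sequences and $E[s_0^2+v_0s_0]<\infty$, then (C.3) holds. In particular, the assumptions of [5] imply (C.1)–(C.3).*

Conditions (C.1)–(C.3) are in force from here through §3. Let $X^u_{ni}$ be the sum of the delays at node $i$ in $\omega_n'$ under $u$, and put $\bar X^u(n):=n^{-1}\sum_{k\le n}X_k^u$. No delay exceeds the length of its busy period, so
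$$|X_n^u|\le H_n'. \tag{1}$$
By Lemma 1 the averages of $H'_n$ converge a.s. to a finite limit, and those of $K_n'$ converge to $\kappa$. It follows that a.s., for every $u$,
$$\bar R_i^u(n)-\bar X_i^u(n')/\kappa_i\to0\quad\text{whenever }n\to\infty\text{ and }n'/n\to1/\kappa_i. \tag{2}$$
Indeed, the $n$th visit to node $i$ lies in a cycle $\nu$ with $\nu/n\to1/\kappa_i$. The difference between $n\bar R_i^u(n)$ and $n'\bar X_i^u(n')$ is at most the sum of $H_k'$ over $k$ between $\nu$ and $n'$ inclusive, and this is $o(n)$.

We next define the achievable region. The *record* at a decision instant lists everything observed and decided so far in the current cycle, including the preceding idle period. The set $\mathcal C$ of cycles and the set $\mathcal R$ of records are Borel subsets of countable disjoint unions of Euclidean spaces.

A *rule* is a Borel map $g:\mathcal C^{\mathbf N}\times\mathcal R\to\mathcal N$. To use $g$ in $\omega_n$ is to serve, at each decision, the node that $g$ assigns to the past $(\omega_{n-1},\omega_{n-2},\dots)$ and the current record. If that node is empty, the lowest-numbered nonempty node is served. Let $X_n(g)$ be the resulting vector of total delays in $\omega_n$. It is a Borel function of $(\omega_n,\omega_{n-1},\dots)$, the same function for all $n$, and $|X_n(g)|\le H_n$. Define
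$$\mathcal X:=\overline{\operatorname{conv}}\,\{E^0[X_1(g)]:g\text{ a rule}\},\qquad \mathcal A:=\{x/\kappa:x\in\mathcal X\},\qquad y^*:=\min_{\mathcal A}\phi .$$
Both sets are compact and convex.

The following lemma, proved in Appendix B, confines every policy to $\mathcal X$. It does so even for a policy picked with hindsight from a growing list.

**Lemma 3** *For any sequence $w_1,w_2,\dots$ of nonrandomized admissible policies, a.s.*
$$\lim_{n\to\infty}\max_{j\le n}d\big(\bar X^{w_j}(n),\mathcal X\big)=0 .$$

**Lemma 4** *Let $u\in\Pi$. Almost surely, every closed convex set $F$ with $d(\bar R^u(n),F)\to0$ meets $\mathcal A$. In particular, $\limsup_n\phi(\bar R^u(n))\ge y^*$ a.s.*

**Proof** Lemma 3, applied for each value of the seed, and Fubini's theorem give $d(\bar X^u(n),\mathcal X)\to0$ a.s. For real $s$ put
$$f(s):=\bar X^u(\lceil e^s\rceil)/\kappa,\qquad \tilde f(s):=\bar R^u(\lceil e^s\rceil).$$
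The function $f$ is bounded, and (2) gives $\tilde f_i(s)-f_i(s-\log\kappa_i)\to0$ as $s\to\infty$. Hence $T^{-1}\int_0^T(\tilde f-f)\,ds\to0$. By convexity, the averages of $f$ approach $\mathcal A$ and those of $\tilde f$ approach $F$. Any common limit point lies in $\mathcal A\cap F$.

If $\limsup_n\phi(\bar R^u(n))<y<y^*$, then $F=\{\phi\le y\}$ contradicts what was just proved. □

### 2.2 Optimal policy

Fix countable algebras that generate the Borel sets of $\mathcal C$ and $\mathcal R$. Finite unions of cylinder sets with sides in these algebras form a countable algebra that generates the Borel sets of $\mathcal C^{\mathbf N}\times\mathcal R$. Call a rule $g$ *simple* if every set $\{g=i\}$ belongs to this algebra. A simple rule looks at only finitely many past cycles.

List the simple rules as $g_1,g_2,\dots$. Let $u_j$ be the policy that uses $g_j$ in every actual cycle, with the finite past padded by copies of a fixed cycle. Write $X_n^j:=X_n^{u_j}$.

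When a cycle ends, all its arrival times and itineraries have been observed, whichever policy was running. Thus $u_j$ is admissible. Moreover, any admissible policy can compute $X_1^j,\dots,X_n^j$ by simulation once $\omega_n'$ has ended.

Divide the actual cycles into blocks
$$I_b:=\{n_b+1,\dots,n_b+b\},\qquad n_b:=b(b-1)/2,\qquad b\ge1 .$$
Define the forecast for $u_j$ in block $b$, and its error, by
$$x_b^j:=\frac1{n_b}\sum_{n\le n_b}X_n^j\quad(x_1^j:=0),\qquad \varepsilon_b^j:=\Big|\sum_{n\in I_b}(X_n^j-x_b^j)\Big| . \tag{3}$$
Fix nondecreasing positive integers $m_b$ with $m_b\to\infty$ and $m_b/b\to0$. They may grow arbitrarily slowly.

**Algorithm (A.1)** The following steps are carried out before block $b$.

*Step 1.* Form the set of *trusted* indices and the estimated region,
$$\mathcal T_b:=\{1\}\cup\Big\{j\le m_b:\sum_{a<b}\varepsilon_a^j\le \frac{n_b}{j^2}\Big\},\qquad \mathcal X_b:=\operatorname{conv}\{x_b^j:j\in\mathcal T_b\}. \tag{4}$$

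*Step 2.* Put $\hat\kappa_{bi}:=(1+\sum_{n\le n_b}K'_{ni})/(1+n_b)$. Choose $q_b\in\mathcal X_b$ that minimizes $\phi(q/\hat\kappa_b)$ over $\mathcal X_b$ to within $1/b$. For a Borel choice, take the first suitable point in a fixed enumeration of the rational convex combinations.

*Step 3.* Form the target
$$z_b:=\Big(\sum_{a\le b}\frac1a\Big)^{-1}\sum_{a\le b}\frac{q_a}{a}. \tag{5}$$

*Step 4.* Compute the accumulated discrepancy and choose an index, breaking ties by the smallest:
$$D_b:=\sum_{a<b}\sum_{n\in I_a}(X_n^{j_a}-z_a),\qquad j_b\in\operatorname*{argmin}_{j\in\mathcal T_b}\langle D_b,x_b^j\rangle . \tag{6}$$

Policy $\pi$ acts as $u_{j_b}$ throughout block $b$. It is admissible and uses no randomization. The actions of $u_j$ in a cycle do not depend on how earlier cycles were scheduled, so
$$X_n^\pi=X_n^{j_b},\qquad n\in I_b. \tag{7}$$

## 3 Optimality of policy π

### 3.1 Preliminaries

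**Theorem 1** *Let $\phi$ be continuous and quasi-convex. For every input that satisfies (C.1)–(C.3), and every $u\in\Pi$, almost surely*
$$\lim_{n\to\infty}\phi\big(\bar R^\pi(n)\big)=y^*\le\limsup_{n\to\infty}\phi\big(\bar R^u(n)\big).$$

The inequality is Lemma 4, so only the limit remains to be proved. Taking $\phi$ to be the distance to a point of $\mathcal A$, and using Lemma 4 for the converse, one also sees that $\mathcal A$ is exactly the set of achievable limiting delay vectors.

Two difficulties have to be overcome.

(a) Each forecast $x_b^j$ converges as $b\to\infty$, but ergodicity supplies no rate and no uniformity in $j$. A policy could keep choosing indices whose forecasts are still wrong. Test (4) prevents this by giving each index an error budget, and the budgets are summable over $j$.

(b) The minimizer of $\phi$ need not be unique, so $q_b$ may wander. By (2), $\bar R^\pi(n)$ combines coordinates from different times, and a vector assembled from coordinates of different minimizers need not be a minimizer. The averaging in (5) makes the target nearly constant over the times involved.

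We isolate the first difficulty in a deterministic statement.

### 3.2 A result on tracking

Let $\{X_n^j\}_{j,n\ge1}$ be any array in $\mathbf R^N$, and let $\{z_b\}$ be any sequence in $\mathbf R^N$. Define $x_b^j$, $\varepsilon_b^j$, $\mathcal T_b$, $\mathcal X_b$, $D_b$ and $j_b$ by (3), (4) and (6). Consider the following conditions.

**(T.1)** There are numbers $h_n$ with $|X_n^j|\le h_n$ for all $j,n$, and
$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k\le n}h_k1\{h_k>M\}=0 .$$

**(T.2)** For each $j$ there is a vector $x^j$ such that
$$\sum_{a<b}\Big|\sum_{n\in I_a}(X_n^j-x^j)\Big|=o(n_b).$$

**(T.3)** With $\mathcal X_\infty:=\overline{\operatorname{conv}}\{x^j:j\ge1\}$, one has $\max_{j\le m_b}d(x_b^j,\mathcal X_\infty)\to0$.

Splitting $h_k$ at level $M$ shows that under (T.1) the averages of $h_n$ are bounded, and that for sets $Z_n\subseteq\{1,\dots,n\}$,
$$\#Z_n=o(n)\quad\text{implies}\quad\sum_{k\in Z_n}h_k=o(n). \tag{8}$$

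**Theorem 2** *Under (T.1)–(T.3):*

*(a) $\mathcal X_b\to\mathcal X_\infty$ in the Hausdorff metric.*

*(b) If $d(z_b,\mathcal X_\infty)\to0$, then $D_b=o(n_b)$.*

The proof is in §4.1. In §3.3 we check that the queue satisfies (T.1)–(T.3) a.s., with $\mathcal X_\infty=\mathcal X$. Theorem 1 then follows.

**Proof of Theorem 1** The set $\mathcal X^*:=\{x\in\mathcal X:\phi(x/\kappa)\le y^*\}$ is nonempty and compact, and it is convex by quasi-convexity. We have $\mathcal X_b\to\mathcal X$ and $\hat\kappa_b\to\kappa$. So $\{q_b\}$ is bounded and its limit points lie in $\mathcal X$. A point of $\mathcal X^*$ is a limit of points of $\mathcal X_b$, and comparison with these in Step 2 gives $\limsup_b\phi(q_b/\hat\kappa_b)\le y^*$. Therefore $d(q_b,\mathcal X^*)\to0$. Since $\mathcal X^*$ is convex and $\sum1/a$ diverges,
$$d(z_b,\mathcal X^*)\to0. \tag{9}$$

By (5), $|z_b-z_{b-1}|\le C/(b\log b)$ for $b\ge2$. Hence, for each $\lambda>1$,
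$$\max_{b/\lambda\le a\le\lambda b}|z_a-z_b|\to0. \tag{10}$$
Now (7) and Theorem 2(b) give
$$\bar X^\pi(n_b)=\frac1{n_b}\sum_{a<b}az_a+o(1)=z_b+o(1).$$
The second equality follows from (10), because the terms with $a<b/\lambda$ have total weight $\lambda^{-2}+o(1)$ and $\lambda$ is arbitrary.

Let $b(n)$ be the block that contains $n$. By (1) and (8) an incomplete block is negligible, so $\bar X^\pi(n)=z_{b(n)}+o(1)$. Since $b(\lceil n/\kappa_i\rceil)/b(n)\to\kappa_i^{-1/2}$, relations (2) and (10) yield
$$\bar R^\pi(n)=z_{b(n)}/\kappa+o(1). \tag{11}$$
The theorem follows from (9), (11) and the continuity of $\phi$. □

### 3.3 Verification of conditions (T.1)–(T.3)

**Condition (T.1).** Take $h_n=H_n'$. By Lemma 1 and the ergodic theorem, for each integer $M$ the inner limit is a.s. $E^0[H_11\{H_1>M\}]$. This tends to 0 by (C.3).

**Condition (T.2).** Fix $j$, and put $x^j:=E^0[X_1(g_j)]$ and $Y_n:=X_n^j-x^j$. The rule $g_j$ looks at finitely many past cycles. By Lemma 1(c), therefore, $Y_n=X_{n-r}(g_j)-x^j$ for all large $n$.

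For an integer $\ell\ge1$ let $Y_n^{(\ell)}:=\ell^{-1}(Y_n+\dots+Y_{n+\ell-1})$. The averages of $|Y_n^{(\ell)}|$ converge a.s. to
$$c_\ell:=E^0\Big|\frac1\ell\sum_{n=1}^{\ell}X_n(g_j)-x^j\Big| .$$
For $a\ge\ell$, the sums of $Y_n$ and of $Y_n^{(\ell)}$ over $I_a$ differ by at most the sum of $|Y_n|$ over the first $\ell$ indices of $I_a$ and of $I_{a+1}$. For $a<b$ these corrections involve at most $\ell b$ indices, each at most twice. Their total is $o(n_b)$ by (8). Consequently
$$\limsup_{b\to\infty}\frac1{n_b}\sum_{a<b}\Big|\sum_{n\in I_a}Y_n\Big|\le c_\ell .$$
The $L^1$ ergodic theorem gives $c_\ell\to0$ as $\ell\to\infty$, which proves (T.2).

**Condition (T.3).** Since $m_b\le n_b$ for large $b$, Lemma 3 with $w_j=u_j$ gives $\max_{j\le m_b}d(x_b^j,\mathcal X)\to0$. It remains to identify the two regions.

**Lemma 5** $\mathcal X_\infty=\mathcal X$.

**Proof** It suffices to approximate $E^0[X_1(g)]$, for an arbitrary rule $g$, by vectors $x^j$. For a Borel set $G\subseteq\mathcal C^{\mathbf N}\times\mathcal R$, let $\mu(G)$ be the $P^0$-expected number of decisions in $\omega_1$, under $g$, at which the pair (past, record) lies in $G$. There is one decision per visit, so $\mu$ is a measure of finite mass $\sum_i\kappa_i$.

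Under a finite measure, every finite measurable partition can be approximated by a partition from a generating algebra. So for each $\eta>0$ there is a $j$ with $\mu\{g\ne g_j\}<\eta$.

If $g_j$ agrees with $g$ at every pair that occurs under $g$, then induction on the decisions shows that the two schedules coincide. Hence the event $G':=\{X_1(g)\ne X_1(g_j)\}$ has $P^0(G')<\eta$. Finally,
$$|E^0[X_1(g)]-x^j|\le2E^0[H_11_{G'}],$$
which tends to 0 with $\eta$ because $H_1$ is integrable. □

## 4 The tracking result and two variants

### 4.1 Proof of Theorem 2

By (T.1), the vectors $x_b^j$ are bounded uniformly in $b$ and $j$. By (T.2), $x_b^j\to x^j$ for each $j$. Thus $\mathcal X_\infty$ is compact. Also
$$\varepsilon_a^j\le\Big|\sum_{n\in I_a}(X_n^j-x^j)\Big|+a|x_a^j-x^j|,$$
and so
$$\sum_{a<b}\varepsilon_a^j=o(n_b)\quad\text{for each fixed }j. \tag{12}$$
In particular, each $j$ is trusted for all large $b$.

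*(a)* By (T.3) and convexity, $\sup_{x\in\mathcal X_b}d(x,\mathcal X_\infty)\to0$. Conversely, given $\eta>0$, compactness provides $j_0$ such that every point of $\mathcal X_\infty$ is within $\eta$ of $\operatorname{conv}\{x^1,\dots,x^{j_0}\}$. For large $b$, all $j\le j_0$ are trusted and satisfy $|x_b^j-x^j|\le\eta$. Every point of $\mathcal X_\infty$ is then within $2\eta$ of $\mathcal X_b$.

*(b)* We first show that the forecasts of the indices actually chosen are accurate on average:
$$\sum_{a<b}\varepsilon_a^{j_a}=o(n_b). \tag{13}$$
Fix $j_0\ge1$. For each $j>j_0$ chosen before block $b$, let $a(j)$ be the last block $a<b$ with $j_a=j$. Divide the blocks $a<b$ into three groups.

- The blocks with $j_a\le j_0$ contribute $o(n_b)$, by (12).
- Consider the blocks with $j_a=j>j_0$ and $a<a(j)$. Index $j$ was trusted at $a(j)$, so by (4) they contribute at most $n_b/j^2$. Summing over $j>j_0$ gives at most $n_b/j_0$.
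- There are at most $m_b$ blocks of the form $a(j)$. Together they contain at most $m_bb=o(n_b)$ indices. Since $\varepsilon_a^j\le\sum_{n\in I_a}(h_n+C)$, they contribute $o(n_b)$, by (8).

Letting $j_0\to\infty$ proves (13).

Next put $\delta_b:=d(z_b,\mathcal X_b)$, which tends to 0 by part (a). The vector $x_b^{j_b}$ minimizes $\langle D_b,\cdot\rangle$ over $\mathcal X_b$. Comparing it with the point of $\mathcal X_b$ nearest to $z_b$ gives
$$\langle D_b,x_b^{j_b}-z_b\rangle\le\delta_b|D_b| .$$
Fix $C$ with $|x_b^{j_b}-z_b|\le C$ for all $b$. Then
$$|D_{b+1}|\le|D_b+b(x_b^{j_b}-z_b)|+\varepsilon_b^{j_b}\le\big((|D_b|+b\delta_b)^2+C^2b^2\big)^{1/2}+\varepsilon_b^{j_b}.$$
For nonnegative numbers, $((x+y)^2+z^2)^{1/2}\le x+(y^2+z^2)^{1/2}$. Induction from $D_1=0$ therefore gives
$$|D_b|\le\sum_{a<b}\big(a\delta_a+\varepsilon_a^{j_a}\big)+C\Big(\sum_{a<b}a^2\Big)^{1/2}.$$
The first sum is $o(n_b)$, and the last term is $O(b^{3/2})=o(n_b)$. □

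### 4.2 Two variants of Theorem 1

**Theorem 3** *(a) Let $\phi$ be continuous and quasi-convex, and let $F\subseteq\mathbf R^N$ be closed and convex. There is a nonrandomized admissible policy $\pi_F$, depending only on $\phi$ and $F$, with the following property. For every input that satisfies (C.1)–(C.3) and $\mathcal A\cap\operatorname{int}F\ne\emptyset$, a.s.*
$$d(\bar R^{\pi_F}(n),F)\to0,\qquad \phi(\bar R^{\pi_F}(n))\to y_F^*:=\min_{\mathcal A\cap F}\phi .$$
*Every $u\in\Pi$ has $\limsup_n\phi(\bar R^u(n))\ge y_F^*$ a.s. on the event $d(\bar R^u(n),F)\to0$.*

*(b) Fix nodes $i(1),\dots,i(d)$ and Borel functions $\psi_1,\dots,\psi_d$ with $|\psi_l|\le\Psi$, where $\Psi:\mathbf R_+\to\mathbf R_+$ is nondecreasing. Replace $\bar R^u(n)$ by the vector with coordinates $n^{-1}\sum_{k\le n}\psi_l(R^u_{i(l)}(k))$, and replace (C.3) by $E[v_0\Psi(B_0)]<\infty$. Then Theorem 1 holds for every continuous quasi-convex $\phi$ on $\mathbf R^d$, with $\pi$ and $\mathcal A$ built from these statistics.*

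**Proof** *(a)* When $\mathcal X_b/\hat\kappa_b$ meets $\operatorname{int}F$, restrict Step 2 to points with $q/\hat\kappa_b\in F$. Rational combinations are dense in this restricted set, so the Borel choice is still available. Otherwise take $q_b=x_b^1$.

By Theorem 2(a), the first case holds for all large $b$. Every limit point $x$ of $q_b/\hat\kappa_b$ lies in $\mathcal A\cap F$ and satisfies $\phi(x)\le\phi(x')$ for all $x'\in\mathcal A\cap\operatorname{int}F$. By convexity these points $x'$ are dense in $\mathcal A\cap F$. So the proof of Theorem 1 applies with
$$\mathcal X^*:=\{x\in\mathcal X:x/\kappa\in F,\ \phi(x/\kappa)\le y_F^*\}.$$

For the lower bound, suppose that $d(\bar R^u(n),F)\to0$ and $\limsup_n\phi(\bar R^u(n))<y<y_F^*$. The bounded sequence $\bar R^u(n)$ then approaches $F\cap\{\phi\le y\}$, which misses $\mathcal A$. This contradicts Lemma 4.

*(b)* Let the $l$th coordinate of $X_n$ be the sum of $\psi_l(\text{delay})$ over the visits to $i(l)$ in the cycle. Use $K_{n,i(l)}$ as the corresponding count, and redefine $H_n:=d\,\Psi(B_n)\sum_iK_{ni}$. By formula (14) of Appendix A, $E^0[H_1]<\infty$. The preceding proofs use the delays only through their measurability and through the bound $H_n$ on full and partial sums within a cycle. They therefore apply unchanged. □

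For bounded statistics, such as the fraction of visits that miss a deadline, part (b) needs only (C.1) and (C.2).

## 5 Three counterexamples

It is well known that index rules can fail without Poisson arrivals. Part (a) below records how large the loss can be. Parts (b) and (c) concern all policies.

**Theorem 4** *(a) For each $\epsilon\in(0,1)$ there are a linear cost and an input satisfying (C.1)–(C.3), with constant service times at each node and no feedback, such that $y^*\le9\epsilon$. The policy of [5] and every fixed priority rule have limiting cost at least $1/2$ on this input.*

*(b) Let $N=3$, and let $f\ge0$ satisfy $f(h)/h\to0$ as $h\to\infty$. For every $u\in\Pi$ there is an input satisfying (C.1), (C.2) and $E^0[f(H_1)]<\infty$ on which $\limsup_n\bar R_1^u(n)=\infty$ a.s. On the same input, another admissible policy has $\limsup_n\bar R_1(n)\le1$.*

*(c) For $N=2$ and $\phi(x)=-x_1^2-x_2^2$, no policy minimizes $\limsup_n\phi(\bar R^u(n))$ for all inputs that satisfy (C.1)–(C.3).*

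**Proof** Every job will make one visit. We specify a stationary ergodic sequence of cycles with positive idle periods, finite mean duration and finite mean number of jobs. Biasing its law by the number of jobs in $\omega_0$, and choosing job 0 uniformly in $\omega_0$, gives an input that satisfies (C.1) and (C.2) and has the specified cycles under $P^0$. This is the tower construction of [16].

Parts (a) and (b) use the following busy period $\Gamma(L,M,\delta,e)$, where $e\in\{1,2\}$. At its start, a job of length $L$ arrives at node 2 and a job of length $2L$ arrives at node 3. After a time $eL$, a batch of $M$ jobs, each of length $\delta/M$, arrives at node 1.

If the server begins with node $e+1$, it is free exactly when the batch arrives, and it can keep all delays at node 1 at most $\delta$. Call the other initial choice *wrong*. After a wrong choice every delay at node 1 is at least $L$, because the server may neither idle nor preempt.

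*(a)* Alternate $\Gamma(1,1,\epsilon,1)$ and $\Gamma(1,1,\epsilon,2)$, with unit idle periods, and take $\phi(x)=x_1+\epsilon(x_2+x_3)$. The previous cycle reveals $e$, and no delay exceeds 4. So $y^*\le9\epsilon$.

A fixed priority rule is wrong in every second cycle. Without feedback, the policy of [5] ranks the nodes by $\phi_i'$ divided by the product of measured throughput and mean service time. The three throughputs have a common limit, so these indices are asymptotically proportional to $1/\epsilon$, $\epsilon$ and $\epsilon/2$. That policy is therefore eventually a fixed priority rule.

*(b)* Give the cycles i.i.d. types $k\ge1$. Type $k$ consists of an idle period $1+1/k$ followed by $\Gamma(L_k,L_k,1,e_k)$. Its value of $H$ is $h_k=(L_k+2)(3L_k+1)\le12L_k^2$.

For $k\ge2$, give type $k$ probability $p_k:=k/L_k^2$, where the integers $L_k$ are so large that
$$\sum_{k\ge2}k/L_k\le\tfrac12,\qquad 12k\,f(h_k)/h_k\le2^{-k}.$$
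Type 1 has $L_1=1$ and the remaining probability. Then $\sum p_kL_k$ and $\sum p_kf(h_k)$ are finite, as required. A policy that knows $\{e_k\}$ reads the type from the idle period. It keeps the delays at node 1 at most 1 in all but finitely many cycles.

Now fix $u$, and choose the $e_k$ independently and uniformly from $\{1,2\}$. Let $\nu_k$ be the first $n\ge1$ such that $\omega_n$ has type $k$. Condition on the types, on $J$ and on the seed, none of which depends on $\{e_k\}$. Unless $k$ is the type of $\omega_0$ or $\omega_1$, the first decision in $\omega_{\nu_k}$ depends only on the values $e_l$ of types that appeared earlier. Taken in order of appearance, these decisions are thus independently wrong with probability $1/2$. So infinitely many of them are wrong.

We also have $P(\nu_k>\lceil L_k^2/\sqrt k\,\rceil)\le \exp(-\sqrt k)$. By the Borel–Cantelli lemma, $\nu_k\le2L_k^2/\sqrt k$ for all large $k$. At the end of a cycle $\omega_{\nu_k}$ with a wrong decision, the total delay at node 1 is at least $L_k^2$. By the strong law, the number of visits to node 1 so far is at most $C\nu_k$. The average delay is then at least $\sqrt k/(2C)$.

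Hence $\limsup_n\bar R_1^u(n)=\infty$ a.s. By Fubini's theorem the same is true for some fixed sequence $\{e_k\}$.

*(c)* We perturb the law by rare large values, a device familiar from hypothesis testing [7]. Cycles are i.i.d., with unit idle periods and one job at each node.

In type 0, both jobs arrive together and have length 1. In type $k\ge1$, a job of length $1+L_k$ arrives at node 1 if $k$ is even, and at node 2 if $k$ is odd. A job of length 1 arrives at the other node exactly when the first is completed.

The probabilities $p_k$ will be chosen with $\sum_{k\ge1}p_k\le1/2$. Define $L_k$ by $p_1L_1=1/2$ and $p_kL_k=3\cdot2^{-k}$ for $k\ge2$. For $1\le k\le\infty$, let $P_k$ give probability $p_l$ to each type $1\le l\le k$, and the remainder $\rho_k\ge1/2$ to type 0. All these inputs satisfy (C.1)–(C.3).

Among the first $n$ actual cycles, count $+1$ for each type 0 cycle that starts with node 2 and $-1$ for each that starts with node 1. Let $\Delta_n$ be the total divided by $n$. Under $P_k$, by (2), the sum $\bar R_1(n)+\bar R_2(n)$ has a limit that does not depend on the policy, and
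$$\bar R_1(n)-\bar R_2(n)=d_k+\Delta_n+o(1),\qquad \limsup_n|\Delta_n|\le\rho_k .$$
Here $d_k=(-2)^{-k}$ and $d_\infty=0$. Moreover $-2\phi(x)=(x_1+x_2)^2+(x_1-x_2)^2$, and the two priority rules give $\Delta_n\to\pm\rho_k$.

Suppose that $u$ is optimal for all inputs. For finite $k$ it must have $\Delta_n\to(-1)^k\rho_k$, $P_k$-a.s. Under $P_\infty$ it must have $|\Delta_n|\to\rho_\infty$. Since $|\Delta_{n+1}-\Delta_n|\le2/n$, the sign of $\Delta_n$ is then eventually constant, $P_\infty$-a.s.

Starting from $M_0=0$, put $p_k:=2^{-k-1}/(M_{k-1}+1)$, which completes the definition of $P_k$. Then choose $M_k>M_{k-1}$ with
$$P_k\big((-1)^k\Delta_{M_k}>0\big)\ge1-2^{-k}.$$
This event is determined by the seed, $J$ and $\omega_0,\dots,\omega_{M_k}$. All cycles have two jobs, so the biasing has no effect. The laws of these variables under $P_k$ and $P_\infty$ therefore differ in total variation by at most $(M_k+1)\sum_{l>k}p_l\le2^{-k}$.

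By the Borel–Cantelli lemma, $(-1)^k\Delta_{M_k}>0$ for all large $k$, $P_\infty$-a.s. This contradicts the eventual constancy of the sign. □

# APPENDIX

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1** By (C.2) and the ergodic theorem, $U_k$ is finite. It satisfies
$$U_{k+1}=\max\{U_k,0\}+s_k-\tau_{k+1}.$$
If $p:=P(U_1<0)$ were zero, every $U_k$ would be nonnegative, while the recursion would force $U_k\to-\infty$. So $p>0$.

We use two standard facts about an invertible ergodic transformation [16]. First, its return map to a set of positive probability preserves the conditional measure and is ergodic. This gives the stationarity and ergodicity of $\{\omega_n\}$ under $P^0$. Second, Kac's formula states that if $\{Z_k\}$ are the shifts of a nonnegative function of the input, then
$$E[Z_0]=p\,E^0\Big[\sum_{k\text{ in }\omega_1}Z_k\Big]. \tag{14}$$
Hence $E[v_{0i}]=p\kappa_i$ and $E[v_0B_0]=pE^0[H_1]$. This proves (a).

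On $\{J=l\}$, job $l+1$ opens $\omega_1$. Shifting by $l$ gives, for Borel $G$,
$$P(\{\omega_n\}\in G,\ J=l)\le pP^0(\{\omega_n\}\in G).$$
A $P^0$-null set is therefore $P$-null on each event $\{J=l\}$. This proves (b).

The workload is the same under all nonidling policies. The actual cycles are thus determined by variables $U_k'$ that obey the same recursion as $U_k$, starting from $U_1'=-\tau_1\le U_1$. By monotonicity $U_k'\le U_k$ for $k\ge1$. Both are negative at $k=J+1$, so they coincide afterwards.

Let $r$ be the number of actual cycles formed by the first $J$ jobs. Then $\omega'_{r+1}$ differs from $\omega_1$ at most in its idle period, and all later cycles agree. The data $(J,\omega_0,\omega_1)$ determine $(\tau_k,\gamma_k)$ for every $k\ge1$ up to the end of $\omega_1$. This proves (c). □

**Proof of Lemma 2** Choose $c$ with $E[s_0]/E[\tau_0]<c<1$, and put
$$W^-:=\sup_{a\ge0}\sum_{k=-a}^{-1}(s_k-c\tau_{k+1}),\qquad W^+:=\sup_{b\ge0}\sum_{k=1}^{b}(s_k-c\tau_k).$$
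If $\omega_0$ consists of jobs $-a,\dots,b$, then $t_b-t_{-a}\le B_0$. Hence
$$(1-c)B_0\le B_0-c(t_b-t_{-a})\le W^-+s_0+W^+ .$$
The maximum of a random walk with negative drift has finite mean if the positive part of its increment has a finite second moment [9]. So $W^-$ and $W^+$ are integrable. They are independent of $\gamma_0$. Multiplying by $v_0$ and taking expectations gives (C.3).

In the model of [5], draw the route and service times of each job when it arrives. This does not change the law of the system under a nonanticipative policy. The itineraries are i.i.d. and independent of the merged Poisson stream.

The routing assumptions of [5] imply that every node is visited with positive probability and that $v_0$ has a geometrically bounded tail. Their stability condition is (C.2). Finally, $E[s_0^2]$ is at most $E[v_0^2]$ times the largest second moment of a service time, and $E[v_0s_0]$ is finite by the Cauchy–Schwarz inequality. □

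## B Proof of Lemma 3

We first show that for any array of rules $\{g_{jk}\}_{j,k\ge1}$,
$$\max_{j\le2n}d\Big(\frac1n\sum_{k=1}^nX_k(g_{jk}),\,\mathcal X\Big)\to0\qquad P^0\text{-a.s.} \tag{15}$$

Let $\mathcal G_k:=\sigma(\omega_l:l<k)$. Fix a unit vector $c$ and define
$$\eta_1:=\operatorname*{ess\,inf}_g\ E^0\big[\langle c,X_1(g)\rangle\mid\mathcal G_1\big].$$
These conditional expectations are bounded in absolute value by $E^0[H_1\mid\mathcal G_1]$. They are closed under pairwise minima, because a rule may choose between two rules according to the past. Such a family contains a sequence that decreases a.s. to its essential infimum [15]. Therefore
$$E^0[\eta_1]=\min_{x\in\mathcal X}\langle c,x\rangle .$$
Let $\{\eta_k\}$ be the shifts of $\eta_1$. By stationarity, $E^0[\langle c,X_k(g)\rangle\mid\mathcal G_k]\ge\eta_k$ a.s. for each rule $g$.

Fix an integer $M\ge1$. Put $Z_k:=H_k1\{H_k>M\}$ and $Y_{jk}:=\langle c,X_k(g_{jk})\rangle1\{H_k\le M\}$. Then
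$$\langle c,X_k(g_{jk})\rangle\ge\big(Y_{jk}-E^0[Y_{jk}\mid\mathcal G_k]\big)+\eta_k-Z_k-E^0[Z_k\mid\mathcal G_k]. \tag{16}$$
For each $j$, the terms in parentheses are martingale differences bounded by $2M$. By Azuma's inequality [2], their sum over $k\le n$ is below $-n\epsilon$ with probability at most $\exp(-n\epsilon^2/(8M^2))$. This bound remains summable in $n$ after a union over $j\le2n$.

The other terms in (16) do not depend on $j$, and they form an integrable stationary ergodic sequence. The Borel–Cantelli lemma and the ergodic theorem give, $P^0$-a.s.,
$$\liminf_{n\to\infty}\min_{j\le2n}\frac1n\sum_{k=1}^n\langle c,X_k(g_{jk})\rangle\ge\min_{x\in\mathcal X}\langle c,x\rangle-2E^0[H_11\{H_1>M\}] .$$
Let $M\to\infty$, and let $c$ range over a countable dense subset of the unit sphere. The averages in (15) are bounded uniformly in $j$. Any limit point of them, with $j\le2n$ varying arbitrarily, cannot be strictly separated from $\mathcal X$, and so lies in $\mathcal X$. This proves (15).

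Now fix $l\ge0$. By Lemma 1(c), on $\{J=l\}$ and for $k\ge2$, everything that $w_j$ has observed or done before $\omega_k$ is a Borel function of $\omega_0,\dots,\omega_{k-1}$. Hence there is a rule $g^l_{jk}$ such that
$$X_{k+r}^{w_j}=X_k(g^l_{jk})\quad\text{on }\{J=l\}.$$
Choose $g^l_{j1}$ arbitrarily. By Lemma 1(b), statement (15) holds $P$-a.s. for all of these countably many arrays.

On $\{J=l\}$, the bound (1) and the bound $|X_k(g)|\le H_k$ show that $\bar X^{w_j}(n+r)$ differs from $n^{-1}\sum_{k\le n}X_k(g^l_{jk})$ by $o(1)$, uniformly in $j$. Since $n+r\le2n$ for large $n$, the lemma follows. □
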